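\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\ARK}{A_{\mathrm{RK}}}
\newcommand{\TW}{\mathcal{T}_W}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

\title{Sharp Spectral Bounds for SVD-Based Preconditioners of Runge--Kutta Stage Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study preconditioners for the stages of an implicit Runge--Kutta method that are built from a singular value decomposition (SVD) of its invertible coefficient matrix. The stiffness matrix is symmetric positive semi-definite, and block solves are exact. Leveque, Bergamaschi, Mart\'inez, and Pearson placed the preconditioned eigenvalues in the right half of the unit disk, under a hypothesis that fails for the 5-stage Radau IIA method. We prove that, for every algebraically stable method with positive weights, a diagonal scaling applied before the SVD confines the eigenvalues to the two circular segments $|\lambda|\le1$, $\re\lambda+|\im\lambda|\ge1$. No smaller closed set has this property. In suitable weighted norms, the condition number is below $1.64$ and GMRES converges with factor $\rho\approx0.757$, for any mesh, time-step, and number of stages. The exact constants are shown to be optimal for the Gauss, Radau IIA, and Lobatto IIIC families. Without the scaling, we prove that the eigenvalues stay away from zero uniformly in the number of stages for Radau IIA methods, but not for Gauss methods.
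\end{abstract}

\section{Introduction}
Diffusion and viscous flow lead, after discretization in space, to stiff systems of differential equations. Fully implicit Runge--Kutta methods integrate such systems to high order with no stability restriction on the time-step. However, each step requires the solution of a linear system coupling all $s$ stages, so their usefulness depends on good preconditioners.

Many such preconditioners have been analyzed. Mardal, Nilssen, and Staff \cite{MNS} proved robustness of block preconditioners with respect to the mesh size and the time-step, for fixed $s$. Finer spectral descriptions are given in \cite{DSN,GO,OR}, and field-of-values bounds for the Stokes equations, based on weighting the stages, in \cite{HLR}. Other solvers treat conjugate pairs of eigenvalues of the coefficient matrix in sequence \cite{SKPD}, or use low-rank corrections \cite{DM}.

Leveque, Bergamaschi, Mart\'inez, and Pearson \cite{LBMP} proposed a preconditioner based on the SVD $U\Sigma V^\top$ of the coefficient matrix. It requires only $s$ independent real solves of backward Euler type. Their main result \cite[Theorem 3.1]{LBMP} concerns the heat equation: if the field of values of $U^\top V$ lies in the open right half-plane, then the preconditioned eigenvalues lie in the right half of the unit disk. This region reaches the origin, so it yields no convergence rate. Moreover, the authors report that the hypothesis fails for the 5-stage Radau IIA method.

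The closest result that is uniform in $s$ is due to Smears \cite{Smears}. It concerns discontinuous Galerkin time-stepping, whose system matrix is equivalent to that of Radau IIA. Smears symmetrizes the system and, using an inequality of Pearson and Wathen \cite{PW}, preconditions it so that the spectrum lies in $[1/2,2]$. His temporal basis corresponds to the singular vectors of the Radau IIA matrix in the inner product given by the quadrature weights. Thus the weighting used below is already implicit in his work for that family.

In this work we allow the SVD to be taken in any inner product. We first give a form of the theorem of \cite{LBMP} that needs no hypothesis on $U^\top V$. For algebraically stable methods and the inner product of the (positive) weights, we then determine the optimal eigenvalue region, singular value bounds, and GMRES convergence factor, all independent of $s$. As a by-product, Smears' condition number bound $4$ is replaced by its sharp value, approximately $2.687$. For the unweighted preconditioner of \cite{LBMP}, we prove that a spectral gap independent of $s$ exists for Radau IIA methods and does not exist for Gauss methods.

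Section \ref{sec:RK} collects the facts we need on Runge--Kutta methods. Section \ref{sec:prec} defines the preconditioner and proves the bounds, first for the heat equation and then, in part, for the Stokes equations and nonsymmetric problems. Section \ref{sec:sharp} proves sharpness, and Section \ref{sec:end} concludes.

\section{Runge--Kutta methods}\label{sec:RK}
We write $\sigma(\cdot)$ for the spectrum, $\|\cdot\|$ for the Euclidean and spectral norms, and $|Z|=(Z^*Z)^{1/2}$. A matrix $Z$ is \emph{accretive} if $Z+Z^*\succeq0$. The symbols $\lesssim$ and $\asymp$ hide absolute constants only.

Consider an $s$-stage method with real invertible matrix $\ARK=(a_{ij})$, weights $b_i$, and nodes $c_i$. Applied with time-step $\tau>0$ to the discretized heat equation $M\mathbf v'+K\mathbf v=\mathbf f$, it leads to a system for the stages with matrix
\[
\widehat\Theta=I_s\otimes M+\tau\ARK\otimes K .
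\]
Except in Section \ref{sec:other}, $M$ is symmetric positive definite (s.p.d.) and $K$ is symmetric positive semi-definite.

Let $W_b=\diag(b_1,\dots,b_s)$. We call the method \emph{algebraically stable} if all $b_i>0$ and $W_b\ARK+\ARK^\top W_b\succeq\mathbf b\mathbf b^\top$. The Gauss, Radau IIA, and Lobatto IIIC methods have the following properties \cite[Sections IV.5 and IV.12]{HW}. They are algebraically stable, and $\sigma(\ARK)$ lies in the open right half-plane. Their quadrature rules are exact at least up to degree $2s-3$. For polynomials $f$ of degree at most $s-2$,
\begin{equation}\label{CD}
\sum_j a_{ij}f(c_j)=\int_0^{c_i}f,\qquad \sum_i b_if(c_i)a_{ij}=b_j\int_{c_j}^1f .
\end{equation}

Gauss and Radau IIA methods are collocation methods: $\ARK$ maps $(u'(c_i))_i$ to $(u(c_i))_i$ for every polynomial $u$ of degree at most $s$ with $u(0)=0$. The Gauss nodes are \cite[Theorem 6.21.2]{Szego}
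\begin{equation}\label{nodes}
g_j=\sin^2(\theta_j/2),\qquad (j-\tfrac12)\pi\le(s+\tfrac12)\theta_j\le j\pi .
\end{equation}
The Radau IIA nodes satisfy $g_j<c_j<g_{j+1}$ for $j<s$, and $c_s=1$. In both cases the weights are values of the Legendre Christoffel function, so that \cite{Nevai}
\begin{equation}\label{weights}
b_j\asymp s^{-1}\Big(\sqrt{c_j(1-c_j)}+s^{-1}\Big).
\end{equation}

\section{Preconditioner}\label{sec:prec}
Given an s.p.d.\ matrix $W\in\mathbb R^{s\times s}$, take a real SVD
\[
A:=W^{1/2}\ARK W^{-1/2}=U\Sigma V^\top .
\]
The polar decomposition of $A$ is $A=QH$, with $Q=UV^\top$ and $H=V\Sigma V^\top$. Note that $U^\top V$ is similar to $Q^\top$. We define
\[
\mathcal P_W=(W^{-1/2}U\otimes I)(I_s\otimes M+\tau\Sigma\otimes K)(V^\top W^{1/2}\otimes I),
\qquad \TW=\mathcal P_W^{-1}\widehat\Theta .
\]
The preconditioner of \cite{LBMP} is $\mathcal P_I$. The cost of applying $\mathcal P_W^{-1}$ is $s$ independent solves for every $W$. We use the inner products defined by
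\[
\cM=W\otimes M,\qquad \cN=W\otimes M+\tau\,(W^{1/2}HW^{1/2})\otimes K .
\]

As in \cite{DSN,GO}, we separate the spatial modes. Let $\{y_j\}$ be an $M$-orthonormal basis with $\tau Ky_j=z_jMy_j$, $z_j\ge0$, and write $\mathbf x=\sum_jW^{-1/2}x_j\otimes y_j$. Then $\TW$ acts as $x_j\mapsto T(z_j)x_j$, where
\begin{equation}\label{T}
T(z)=(Q+zA)^{-1}(I+zA)=I-N(z)^{-1}(I-Q^\top),\qquad N(z)=I+zH .
\end{equation}
Further, $\|\mathbf x\|_\cM^2=\sum_j\|x_j\|^2$ and $\|\mathbf x\|_\cN^2=\sum_jx_j^*N(z_j)x_j$. We often omit the argument $z$.

Our first result contains \cite[Theorem 3.1]{LBMP}. Its field-of-values part refines the Rayleigh quotient argument given there.

\begin{theorem}\label{thm:gen}
Let $\ARK$ be invertible and $W$ be s.p.d.
\begin{enumerate}
\item[(i)] We have $\|\TW\|_\cN\le1$, and the field of values of $\TW$ in the $\cN$-inner product lies in the convex hull of $\{1\}\cup\sigma(U^\top V)$.
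\item[(ii)] If $\ARK$ has no negative eigenvalue, then $C_W:=\sup_{z\ge0}\|(I+zA)^{-1}\|$ is finite, and
\[
\|\TW\|_\cM\le\sqrt2,\qquad \|\TW^{-1}\|_\cM\le1+2C_W .
\]
In particular, $(1+2C_W)^{-1}\le|\lambda|\le1$ for all $\lambda\in\sigma(\TW)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Set $X=I-T$, so that $NX=I-Q^\top$. Since $Q$ is orthogonal,
\[
NX+X^\top N=(I-Q)(I-Q^\top)=X^\top N^2X .
\]
Hence $N-T^\top NT=X^\top(N^2-N)X\succeq0$, which gives $\|\TW\|_\cN\le1$. Next,
\[
x^*NTx=x^*Q^\top x+z\,x^*Hx,\qquad x^*Nx=x^*x+z\,x^*Hx .
\]
Summing over the modes and using that $Q$ is normal proves (i).

In (ii), $C_W$ is finite because $(I+zA)^{-1}$ is continuous and tends to $0$ as $z\to\infty$. With $Z=zH$,
\begin{equation}\label{TandInv}
T=(I+Z)^{-1}\begin{bmatrix}I&Z\end{bmatrix}\begin{bmatrix}Q^\top\\ I\end{bmatrix},
\qquad T^{-1}=I+(I+zA)^{-1}(Q-I).
\end{equation}
As $Z$ is accretive, $I+ZZ^*\preceq(I+Z)(I+Z)^*$. So the product of the first two factors of $T$ is a contraction, and both bounds follow.
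\end{proof}

\subsection{Heat equation: the weighted preconditioner}
We now assume that $A$ is accretive, that is,
\begin{equation}\label{acc}
W\ARK+\ARK^\top W\succeq0 .
\end{equation}

\begin{remark}
Every algebraically stable method satisfies \eqref{acc} with the diagonal matrix $W=W_b$. This covers the Gauss, Radau IIA, and Lobatto IIIC methods for all $s$. More generally, by Lyapunov's theorem a suitable $W$ exists whenever $\sigma(\ARK)$ lies in the open right half-plane.
\end{remark}

\subsubsection{Eigenvalues}
The chords joining $1$ to $\pm\ii$ cut off two segments of the unit disk. Their union is
\[
\Lambda=\{\lambda:\ |\lambda|\le1,\ \re\lambda+|\im\lambda|\ge1\}
=\{\lambda:\ |\lambda|\le1,\ \re(1-\lambda)^2\le0\}.
\]

\begin{theorem}\label{thm:eig}
Suppose \eqref{acc} holds. Then $\sigma(\TW)\subset\Lambda$. In particular, every eigenvalue satisfies $1/\sqrt2\le|\lambda|\le1$. Moreover, $Q$ is accretive, and $-(I-\TW)^2$ is accretive in the $\cN$-inner product.
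\end{theorem}

\begin{proof}
That $Q$ is accretive is a standard fact: if $Qx=\mu x$ with $x\ne0$, then $x^*Ax=\mu\,x^*Hx$, so $\re\mu\ge0$, and $Q$ is normal.

With $X=I-T$ we have $QNX=Q-I=-X^\top N$. Multiplying on the left by $X^\top$ gives
\[
-(NX^2)^\top=X^\top(Q+zA)X .
\]
The right-hand side is accretive, so $\re x^*NX^2x\le0$ for all $x\in\mathbb C^s$. This is the last assertion. Taking an eigenvector for $x$ gives $\re(1-\lambda)^2\le0$, and $|\lambda|\le1$ by Theorem \ref{thm:gen}.
\end{proof}

\subsubsection{Condition number}
Let $t_*\approx2.0402$ be the positive root of $t\tanh(t/2)=\pi/2$, and set
\[
\gamma=\frac{\cosh t_*}{\cosh t_*-1}\approx1.3435,\qquad q(\xi)=\gamma(1+\xi)^2-(1+\xi^2).
\]
Since $q(\xi)=(\gamma-1)(\xi+e^{t_*})(\xi+e^{-t_*})$, we have
\begin{equation}\label{q}
\int_0^\infty\frac{d\xi}{q(\xi)}=t_*\tanh(t_*/2)=\frac\pi2 .
\end{equation}

\begin{theorem}\label{thm:cond}
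Every accretive matrix $Z$ satisfies
\begin{equation}\label{ineq}
\tfrac12\|(I+|Z|)x\|^2\le\|(I+Z)x\|^2\le\gamma\|(I+|Z|)x\|^2\quad\text{for all }x .
\end{equation}
If \eqref{acc} holds, then $\|\TW\|_\cM\le\sqrt\gamma$ and $\|\TW^{-1}\|_\cM\le\sqrt2$. The condition number in this norm is thus at most $\sqrt{2\gamma}<1.64$.
\end{theorem}

\begin{proof}
For $Z=zA^\top$ we have $T(z)^\top=(I+Z)(I+|Z|)^{-1}Q$, so it suffices to prove \eqref{ineq}. The lower bound follows as in \cite{PW,Smears}:
\[
\|(I+|Z|)x\|^2\le2(\|x\|^2+\|Zx\|^2)\le2\|(I+Z)x\|^2 .
\]

For the upper bound we may assume $Z+Z^*\succ0$, by continuity. We use the standard embedding of a contraction semigroup into $L^2(0,\infty)$ \cite{NF}. Let $G=(Z+Z^*)^{1/2}$ and $f(t)=Ge^{-tZ}x$. From $\frac{d}{dt}\|e^{-tZ}x\|^2=-\|f(t)\|^2$, applied to $x$ and to $Zx$, we obtain
\[
\int_0^\infty\|f\|^2=\|x\|^2,\qquad\int_0^\infty\|f'\|^2=\|Zx\|^2 .
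\]
Let $F(\xi)=\sqrt{2/\pi}\int_0^\infty Ge^{-tZ}\cos(\xi t)\,dt$ and $S_j=\int_0^\infty\xi^jF^*F\,d\xi$. Plancherel's theorem for the even extension of $f$ gives $S_0=I$ and $S_2=Z^*Z$. Since $\int_0^\infty\|F(\xi)(x+\xi y)\|^2d\xi\ge0$ for all $x,y$,
\[
\begin{bmatrix}I&S_1\\S_1&Z^*Z\end{bmatrix}\succeq0 .
\]
Thus $S_1^2\preceq Z^*Z$, and $S_1\preceq|Z|$ by operator monotonicity of the square root. Fourier inversion, the Cauchy--Schwarz inequality, and \eqref{q} now give
\begin{align*}
2\re x^*Zx=\|f(0)\|^2&=\frac2\pi\Big\|\int_0^\infty F(\xi)x\,d\xi\Big\|^2\le\int_0^\infty q(\xi)\|F(\xi)x\|^2d\xi\\
&\le(\gamma-1)(\|x\|^2+\|Zx\|^2)+2\gamma\,x^*|Z|x .
\end{align*}
Adding $\|x\|^2+\|Zx\|^2$ to both sides completes the proof.
\end{proof}

\subsubsection{Convergence of GMRES}
Eigenvalue bounds do not control GMRES for a non-normal matrix. A convex enclosure does not help either, since $0$ lies on the boundary of the convex hull of $\Lambda$. Nevertheless, $\Lambda$ determines the rate. Let $\Phi$ map the complement of $\Lambda$ conformally onto the exterior of the unit disk, with $\Phi(\infty)=\infty$, and set $\rho=1/|\Phi(0)|$.

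\begin{remark}
Let $\psi(v)=-(1+v^2)^{3/4}/v+\frac32\int_0^v(1+t^2)^{-1/4}dt$. By the Schwarz--Christoffel formula, the relation $(1+\lambda)/(1-\lambda)=\psi(v)/|\psi(\ii)|$ maps $\re v>0$ onto the complement of $\Lambda$. The points $\lambda=0$ and $\lambda=\infty$ correspond to $v_+\approx3.376$ and $v_-\approx0.4664$. Hence $\rho=(v_+-v_-)/(v_++v_-)\approx0.757$.
\end{remark}

The next proof splits a Cauchy integral along the boundary, in the spirit of \cite{BBC,HN}. It uses von Neumann's inequality \cite{NF}: $\|f(S)\|\le\sup_{|\lambda|<1}\|f(\lambda)\|$ for a contraction $S$ and a scalar- or matrix-valued $f$ that is analytic in the disk and continuous on its closure. The Cayley transform gives the same statement for accretive matrices and the right half-plane.

\begin{theorem}\label{thm:gmres}
There is an absolute constant $C$ with the following property. If \eqref{acc} holds, the residuals of GMRES applied to $\TW$ in the $\cN$-inner product satisfy
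\[
\|\mathbf r_k\|_\cN\le C\rho^k\|\mathbf r_0\|_\cN,\qquad k\ge0 .
\]
\end{theorem}

\begin{proof}
Let $g$ be a polynomial, and set $\phi(\lambda)=(1-\lambda)^2$ and $p=(1+\lambda^2)\phi g$. We first show that
\begin{equation}\label{calc}
\|p(\TW)\|_\cN\lesssim\max_\Lambda|g| .
\end{equation}
Normalize so that $\max_\Lambda|g|=1$. The positively oriented boundary of $\Lambda$ consists of a half-circle $\Gamma_1$ and the union $\Gamma_2$ of the two chords. The map $\phi$ is a bijection of $\Gamma_2$ onto $[-2\ii,2\ii]$. With the polynomials $h_2=p/2$ and $h_3=p/\phi'$, define
\[
f_1(\lambda)=\frac1{2\pi\ii}\int_{\Gamma_1}\frac{p(\zeta)\,d\zeta}{\zeta-\lambda},\qquad
f_j(\nu)=\frac1{2\pi\ii}\int_{\Gamma_2}\frac{h_j(\zeta)\phi'(\zeta)\,d\zeta}{\phi(\zeta)-\nu}\quad(j=2,3),
\]
for $|\lambda|<1$ and $\re\nu<0$. The densities $p$ and $h_j\circ\phi^{-1}$ are H\"older continuous and vanish at the endpoints. So these functions extend continuously to the closed disk and the closed half-plane, respectively. Cauchy's formula and the identity
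\[
\frac1{\zeta-\lambda}=\frac{\phi'(\zeta)/2+\lambda-1}{\phi(\zeta)-\phi(\lambda)}
\]
give
\begin{equation}\label{split}
p(\lambda)=f_1(\lambda)+f_2(\phi(\lambda))+(\lambda-1)f_3(\phi(\lambda))
\end{equation}
in the interior of $\Lambda$, and hence on $\Lambda$.

To bound $f_1$ at $\lambda\ne0$, subtract $(\zeta-1/\bar\lambda)^{-1}$ from its kernel. The difference is the Poisson kernel, which contributes at most $\max_\Lambda|p|$. The subtracted term is analytic on $\Lambda$, so its integral can be moved to $\Gamma_2$. On the chord ending at $\pm\ii$,
\[
|\zeta-1/\bar\lambda|\ge\tfrac12(1-|\zeta|^2)=\tfrac12|1-\zeta||\zeta\mp\ii|\gtrsim|p(\zeta)| .
\]
Thus $|f_1|\lesssim1$. For $f_2$ and $f_3$, subtract $(\phi(\zeta)+\bar\nu)^{-1}$ from $(\phi(\zeta)-\nu)^{-1}$. The difference is the Poisson kernel of the half-plane, which contributes at most $\max_\Lambda|h_j|$. The subtracted term is again analytic on $\Lambda$, and we move its integral to $\Gamma_1$. There
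\[
|\phi(\zeta)+\bar\nu|\ge|\re\phi(\zeta)|=\tfrac12|1-\zeta|^2|1+\zeta^2|\gtrsim|h_j(\zeta)\phi'(\zeta)| .
\]
Thus $|f_2|,|f_3|\lesssim1$.

In the $\cN$-inner product, $\TW$ is a contraction and $-\phi(\TW)$ is accretive. The first fact shows that eigenvalues of $\TW$ on $\Gamma_1$ are semisimple. The second shows the same on $\Gamma_2\setminus\{1\}$, because $\phi'\ne0$ there and imaginary eigenvalues of an accretive matrix are semisimple. We may therefore substitute $\TW$ into \eqref{split}. Von Neumann's inequality for each term proves \eqref{calc}.

It remains to choose $g$. For $0<\epsilon<1$, the set $\Lambda_\epsilon=\Lambda\cup\{|\lambda|\le1,\ \re\lambda\ge1-\epsilon\}$ is a closed Jordan domain whose boundary has total absolute rotation $3\pi$. The Faber polynomials $F_n$ of a domain with total rotation $\mathcal V$ are bounded on it by $\mathcal V/\pi$ \cite{Ellacott}. So $|F_n|\le3$ on $\Lambda_\epsilon$. If $\Phi_\epsilon$ is the exterior map and $\rho_\epsilon=1/|\Phi_\epsilon(0)|$, the maximum principle for $F_n-\Phi_\epsilon^n$ gives $|F_n(0)|\ge\rho_\epsilon^{-n}-4$. Take $g=F_n/F_n(0)$ if $\rho_\epsilon^{-n}>7$, and $g=1$ otherwise. Then $p(0)=1$, $\deg p\le n+4$, and $\max_\Lambda|g|\le7\rho_\epsilon^n$.

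For $k\ge4$, \eqref{calc} and the minimization property of GMRES give $\|\mathbf r_k\|_\cN\lesssim\rho_\epsilon^{k-4}\|\mathbf r_0\|_\cN$. As $\epsilon\to0$, $\rho_\epsilon\to\rho$ by Carath\'eodory's kernel theorem. The case $k<4$ is trivial.
\end{proof}

\subsection{Heat equation: the unweighted preconditioner}
We return to the choice $W=I$ of \cite{LBMP}, for which \eqref{acc} can fail. The behavior for large $s$ then depends on the family.

\begin{theorem}\label{thm:unw}
Let $W=I$.
\begin{enumerate}
\item[(i)] For the Radau IIA methods, $C_I\lesssim1$. Hence there is an absolute constant $c>0$ such that $c\le|\lambda|\le1$ for all $\lambda\in\sigma(\mathcal T_I)$ and all $s,\tau,M,K$. The condition number of $\mathcal T_I$ in the $\cM$-norm is also bounded by an absolute constant.
\item[(ii)] For the Gauss methods, fix $M$, $K\ne0$, and $\lambda\in(0,1)$. There are time-steps $\tau_s$ such that an eigenvalue of $\mathcal T_I$ tends to $\lambda$ as $s\to\infty$. Hence no such constant $c$ exists.
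\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $z>0$, $f\in\mathbb R^s$, and $k=(I+z\ARK)^{-1}f$. Let $u$ be the polynomial of degree at most $s$ with $u(0)=0$ and $u'(c_i)=k_i$. Then $k_i+zu(c_i)=f_i$. For $\epsilon>0$ set
\[
m_\epsilon(t)=\big(t(1+\epsilon-t)\big)^{-1/2},\qquad\|x\|_\epsilon^2=\sum_ib_im_\epsilon(c_i)x_i^2 ,
\]
and apply this norm to $u$ through its nodal values. Let $\delta=s^{-2}$. By \eqref{weights} and $c_1\gtrsim\delta$, we have $b_im_\delta(c_i)\asymp1/s$. It therefore suffices to show that $z\|u\|_\delta\lesssim\|f\|_\delta$. We take $\epsilon=\max\{\delta,1/z\}$, so that $\|f\|_\epsilon\le\|f\|_\delta$.

The Radau quadrature error $\mathcal E(h)=\sum_ib_ih(c_i)-\int_0^1h$ is a positive multiple of a value of $h^{(2s-1)}$ on $[0,1]$. Let $m(t)=1/|t-\xi|$ with real $\xi\notin[0,1]$. On $[0,1]$, the function $m\,(u^2-u(\xi)^2)$ is a polynomial of degree at most $2s-1$, and $m^{(2s)}>0$. Hence $\mathcal E((mu^2)')=u(\xi)^2\mathcal E(m')\ge0$. If $\xi>1$, then also $m^{(2s-1)}>0$, and $\mathcal E(mu'^2)=u'(\xi)^2\mathcal E(m)\ge0$. We integrate these two inequalities with respect to $\xi$, using respectively
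\begin{align*}
m_\epsilon(t)&=\frac1\pi\int_{\mathbb R\setminus[0,1+\epsilon]}\frac{d\xi}{|t-\xi|\sqrt{\xi(\xi-1-\epsilon)}},\\
\frac1{\sqrt{1+\epsilon-t}}&=\frac1\pi\int_{1+\epsilon}^\infty\frac{d\xi}{(\xi-t)\sqrt{\xi-1-\epsilon}} .
\end{align*}
Since $(1+\epsilon-t)^{-1/2}\le m_\epsilon(t)$ on $(0,1]$, the result is
\begin{equation}\label{two}
\epsilon^{-1/2}u(1)^2\le\sum_ib_i(m_\epsilon u^2)'(c_i),\qquad
\int_0^1\frac{u'(t)^2\,dt}{\sqrt{1+\epsilon-t}}\le\|k\|_\epsilon^2 .
\end{equation}
On $(0,1]$ we have $m_\epsilon'\le m_\epsilon/(2\epsilon)\le zm_\epsilon$. Inserting $u'(c_i)=f_i-zu(c_i)$ into the first inequality gives
\[
z\|u\|_\epsilon^2+\epsilon^{-1/2}u(1)^2\le2\|u\|_\epsilon\|f\|_\epsilon .
\]
Consequently,
\begin{equation}\label{three}
z\|u\|_\epsilon\le2\|f\|_\delta,\qquad\|k\|_\epsilon\le3\|f\|_\delta,\qquad u(1)^2\le\epsilon^{1/2}z^{-1}\|f\|_\delta^2 .
\end{equation}

If $\epsilon=\delta$, we are done. Suppose $\epsilon=1/z>\delta$. At nodes with $1-c_i\ge\epsilon$ we have $m_\delta\le\sqrt2\,m_\epsilon$, so \eqref{three} bounds their contribution to $\|u\|_\delta^2$ as required. At the remaining nodes, \eqref{two}, \eqref{three}, and the Cauchy--Schwarz inequality give
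\[
|u(c_i)|\le|u(1)|+\int_{c_i}^1|u'|\lesssim\epsilon^{3/4}\|f\|_\delta .
\]
By \eqref{nodes} and interlacing, there are $O(s\sqrt\epsilon)$ such nodes, each with weight $b_im_\delta(c_i)\asymp1/s$. They contribute $O(\epsilon^2\|f\|_\delta^2)=O(z^{-2}\|f\|_\delta^2)$. This proves $C_I\lesssim1$, and Theorem \ref{thm:gen} gives the rest.

(ii) Let $D=\ARK^{-1}$, and let $L$ be the Legendre polynomial of degree $s$ on $[0,1]$ with $L(1)=1$. Put $d_j=c_j(1-c_j)L'(c_j)$. Differentiating the Lagrange basis on the zeros of $tL(t)$, and using Legendre's equation for the diagonal, we find
\[
D_{ij}=\frac{d_i}{d_j}\Big(\frac1{1-c_i}+\frac1{c_i-c_j}\Big)\quad(i\ne j),\qquad D_{jj}=\frac1{2c_j(1-c_j)} .
\]
The classical formula for the Gauss weights reads $d_j^2=c_j(1-c_j)/b_j$. With $n_j=\min\{j,s+1-j\}$, \eqref{nodes} and \eqref{weights} give
\[
c_j(1-c_j)\asymp n_j^2/s^2,\qquad d_j^2\asymp n_j,\qquad|c_i-c_j|\gtrsim(n_i+n_j)|i-j|/s^2 .
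\]
Write $D=\alpha\beta^\top+E$, where $\alpha_i=d_i/(1-c_i)$ and $\beta_j=1/d_j$. Then $|E_{jj}|\lesssim s^2/n_j^2$, and $|E_{ij}|\lesssim s^2/(n_j|i-j|)$ for $i\ne j$. Summing squares gives $\|E\|\lesssim s^2$. Moreover,
\[
0<\beta^\top\alpha=\sum_j\frac1{1-c_j}\lesssim s^2,\qquad
\eta:=\|\alpha\|\|\beta\|\ge|\alpha_s|\|\beta\|\gtrsim s^2\sqrt{\log s}.
\]
Let $x=\alpha/\|\alpha\|$ and $y=\beta/\|\beta\|$. With error terms measured in norm as $s\to\infty$,
\[
D/\eta=xy^\top+o(1),\qquad y^\top x=o(1),\qquad H^{-1}/\eta=(DD^\top)^{1/2}/\eta=xx^\top+o(1).
\]
The last relation uses $\|R^{1/2}-S^{1/2}\|\le\|R-S\|^{1/2}$ for $R,S\succeq0$.

Set $\zeta=\lambda/(1-\lambda)$, and choose $\tau_s$ so that some $z_j$ equals $z=\zeta\eta$. Since $DQ=H^{-1}$, \eqref{TandInv} and the Sherman--Morrison formula give
\[
T(z)^{-1}=I+(D+zI)^{-1}(H^{-1}-D)=I+\zeta^{-1}\Pi+o(1),
\]
where $\Pi=x(x-y)^\top/(1-y^\top x)$ is a rank-one projection of bounded norm. The resolvent of $I+\zeta^{-1}\Pi$ is therefore bounded, uniformly in $s$, on each small circle about $1+1/\zeta=1/\lambda$. By continuity of the Riesz projection, each such circle encloses an eigenvalue of $T(z)^{-1}$ for all large $s$.
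\end{proof}

\subsection{Stokes equations and nonsymmetric problems}\label{sec:other}
Some of the bounds hold for more general $M$ and $K$, with the same definitions of $\widehat\Theta$ and $\mathcal P_W$. In the Stokes case, applying $\mathcal P_W^{-1}$ means solving $s$ independent saddle-point systems exactly. We do not analyze the block-triangular approximation used in \cite{LBMP}.

\begin{proposition}
Suppose \eqref{acc} holds.
\begin{enumerate}
\item[(i)] Let $M=\left[\begin{smallmatrix}M_v&0\\0&0\end{smallmatrix}\right]$ and $K=\left[\begin{smallmatrix}K_v&B^\top\\B&0\end{smallmatrix}\right]$, with $M_v,K_v$ s.p.d.\ and $B$ of full row rank. Then $\sigma(\TW)\subset\Lambda$.
\item[(ii)] Let $M$ be s.p.d., and let the field of values of $K$ lie in the sector $|\arg\zeta|\le\theta<\pi/2$. Then $\|\TW\|_\cM\le\sqrt2$ and $\|\TW^{-1}\|_\cM\le1+\sqrt2/\cos\theta$.
\end{enumerate}
\end{proposition}

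\begin{proof}
(i) The matrices $\widehat\Theta$ and $\mathcal P_W$ share the term $\tau\ARK\otimes K$. If $\widehat\Theta\mathbf x=\lambda\mathcal P_W\mathbf x$ with $\mathbf x\ne0$ and $\lambda\ne1$, the constraint rows show that all velocity components of $\mathbf x$ lie in $\ker B$. They are not all zero, since $B^\top$ is injective. Testing with vectors in $\ker B$ eliminates the pressure. Now apply Theorem \ref{thm:eig} to the compressions of $M_v$ and $K_v$ to $\ker B$.

(ii) Let $\widetilde K=\tau M^{-1/2}KM^{-1/2}$. Formula \eqref{TandInv} holds for $\cM^{1/2}\TW\cM^{-1/2}$, with $Z$, $zA$, $Q$ replaced by $H\otimes\widetilde K$, $A\otimes\widetilde K$, $Q\otimes I$. Since $H\otimes\widetilde K$ is accretive, the first bound follows as before. For $\re\zeta\ge0$, the field of values of $I+\zeta\widetilde K$ has distance at least $\cos\theta$ from $0$. Von Neumann's inequality for $A$ then gives $\|(I+A\otimes\widetilde K)^{-1}\|\le1/\cos\theta$. Finally, $\|Q-I\|\le\sqrt2$ because $Q$ is orthogonal and accretive.
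\end{proof}

\section{Sharpness of the bounds}\label{sec:sharp}
The region $\Lambda$ is optimal already for two stages. Let $b_1=b_2=\frac12$, and let $\ARK$ be $1/\cos\varphi$ times the plane rotation by $\varphi$, where $|\varphi|<\pi/2$. This method is algebraically stable, and $\mathcal P_{W_b}=\mathcal P_I$. The eigenvalues of $T(z)$ are $(r+e^{\pm\ii\varphi})/(r+1)$, with $r=z/\cos\varphi$. As $z$ and $\varphi$ vary, they fill a dense subset of $\Lambda$.

We next show that the constants cannot be improved even for the classical methods. Fix the Gauss, Radau IIA, or Lobatto IIIC family, take $W=W_b$, and mark the number of stages by a subscript.

Let $p_j$ be the orthonormal Legendre polynomials on $(0,1)$. The vectors $(\sqrt{b_i}\,p_j(c_i))_i$, $0\le j\le s-2$, are orthonormal. We identify them with $p_0,\dots,p_{s-2}$, and a real unit vector orthogonal to them with $p_{s-1}$. This embeds $\mathbb C^s$ isometrically in $L^2(0,1)$. We extend $A_s$, $H_s$, and $Q_s$ by zero. Let $Jf(t)=\int_0^tf$, with polar decomposition $J=Q_\infty H_\infty$, and define $N_\infty$ and $T_\infty$ as in \eqref{T}.

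\begin{lemma}\label{lem:lim}
For fixed $z\ge0$, the operators $Q_s$, $Q_s^*$, and $N_s(z)^{-1/2}$ converge strongly to $Q_\infty$, $Q_\infty^*$, and $N_\infty(z)^{-1/2}$.
\end{lemma}

\begin{proof}
By \eqref{CD}, $A_sf=Jf$ and $A_s^*f=J^*f$ if $\deg f\le s-3$. So the self-adjoint operators
\[
\mathcal D_s=\begin{bmatrix}0&A_s\\A_s^*&0\end{bmatrix}\quad\text{converge to}\quad\mathcal D=\begin{bmatrix}0&J\\J^*&0\end{bmatrix}
\]
on a dense subspace, and hence in the strong resolvent sense. Bounded continuous functions of $\mathcal D_s$ then converge strongly. So does the sign function, because $\mathcal D$ is injective \cite[Section VIII.7]{RS}. The operators in the statement are blocks of $\operatorname{sign}\mathcal D_s$ and $(I+z|\mathcal D_s|)^{-1/2}$.
\end{proof}

\begin{theorem}\label{thm:sharp}
For each of the three families, with $W=W_b$, the following hold as $s\to\infty$. Suprema are taken over all $\tau$, $M$, and $K$ allowed in Section \ref{sec:RK}.
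\begin{enumerate}
\item[(i)] The suprema of $\|\TW\|_\cM$, of $\|\TW^{-1}\|_\cM$, and of their product tend to $\sqrt\gamma$, $\sqrt2$, and $\sqrt{2\gamma}$, respectively.
\item[(ii)] For every $k$, the GMRES residuals satisfy
\[
\liminf_{s\to\infty}\ \sup_{\tau,M,K,\mathbf r_0}\frac{\|\mathbf r_k\|_\cN}{\|\mathbf r_0\|_\cN}\ge\rho^k .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Any finite list of values $z_j\ge0$ is realized by $M=I$ and a diagonal $K$. Let $\omega_n=(n+\frac12)\pi$, $n\ge0$. The singular values of $J$ are $1/\omega_n$, and $Q_\infty$ maps $\sqrt2\cos\omega_nt$ to $\sqrt2\sin\omega_nt$.

(i) We have $T_\infty(z)^*=(I+zJ^*)(I+z|J^*|)^{-1}Q_\infty$. By Theorem \ref{thm:cond} and Lemma \ref{lem:lim}, it suffices to show that the quotient below comes arbitrarily close to $\frac12$ and to $\gamma$. Let $\xi_n=\omega_n/z$ and $f=\sqrt2\sum_n\xi_ny_n\sin\omega_nt$, with $y_n$ real. Since $2\langle J^*f,f\rangle=(\int_0^1f)^2$,
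\[
\frac{\|(I+zJ^*)f\|^2}{\|(I+z|J^*|)f\|^2}
=\frac{\sum_n(1+\xi_n^2)y_n^2+\frac2z\big(\sum_ny_n\big)^2}{\sum_n(1+\xi_n)^2y_n^2}.
\]
Take $z=\omega_m$, $y_m=-y_{m+1}=1$, and all other $y_n=0$. The quotient tends to $\frac12$ as $m\to\infty$. Next take $y_n=1/q(\xi_n)$ and let $z\to\infty$. Multiplied by $\pi/z$, the sums are Riemann sums on $(0,\infty)$. By \eqref{q}, the quotient tends to
\[
\frac{\int(1+\xi^2)q^{-2}+\frac2\pi\big(\int q^{-1}\big)^2}{\int(1+\xi)^2q^{-2}}
=\frac{\int(1+\xi^2+q)\,q^{-2}}{\int(1+\xi)^2q^{-2}}=\gamma .
\]

(ii) In $\cN$-orthonormal coordinates, the blocks of $\TW$ are the contractions
\[
\widetilde T_s(z)=I-N_s^{-1/2}(I-Q_s^*)N_s^{-1/2},
\]
and they converge strongly to $\widetilde T_\infty(z)$. We claim that, for every $\lambda\in\partial\Lambda$,
\begin{equation}\label{approx}
\inf\big\{\|(\widetilde T_\infty(z)-\lambda)x\|:\ z\ge0,\ \|x\|=1\big\}=0 .
\end{equation}

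For the half-circle take $z=0$, so that $\widetilde T_\infty=Q_\infty^*$. In the cosine basis, $\frac12(Q_\infty+Q_\infty^*)$ has entries
\[
\int_0^1\sin\big((\omega_m+\omega_n)t\big)\,dt=\frac{1+(-1)^{m+n}}{\pi(m+n+1)} .
\]
The even indices give a direct summand with entries $1/(\pi(j+l+\frac12))$, $j,l\ge0$. This is a Hilbert--Schmidt perturbation of $1/\pi$ times the Hilbert matrix, whose spectrum is $[0,\pi]$ \cite{Magnus}. By Weyl's theorem, the spectrum of $\frac12(Q_\infty+Q_\infty^*)$ contains $[0,1]$. Since $Q_\infty^*$ is real and unitary, its spectrum contains the half-circle, and \eqref{approx} holds there.

For the chords, fix $r>0$ and let $\xi\to\pm\infty$. Set $z=r|\xi|$ and $x=h'$, where $h(t)=\sqrt2\,e^{\ii\xi t}\sin(\pi t)/(\ii\xi)$. Then $\|x\|\to1$, $Jx=h=-J^*x$, and $zh=\mp\ii rx+o(1)$. So $w=(\mp\ii x,x)$ satisfies $(z\mathcal D-r)w\to0$. By the spectral theorem, $\chi(z\mathcal D)w-\chi(r)w\to0$ for every bounded Borel function $\chi$ continuous at $r$. This gives
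\[
Q_\infty^*x=\pm\ii x+o(1),\qquad N_\infty^{-1/2}x=(1+r)^{-1/2}x+o(1).
\]
Hence \eqref{approx} holds for $\lambda=(r\pm\ii)/(r+1)$, and the claim is proved.

Let $\mu$ be the harmonic measure of the complement of $\Lambda$ at $0$. If $\deg p\le k$ and $p(0)=1$, then $p/\Phi^k$ is bounded and analytic outside $\Lambda$. Therefore
\[
\int_{\partial\Lambda}|p|^2\,d\mu\ge|p(0)/\Phi(0)^k|^2=\rho^{2k}.
\]
Approximate $\mu$ weakly by finitely many point masses $\mu_j$ at $\lambda_j\in\partial\Lambda$. For each $\lambda_j$ choose $z_j,x_j$ that nearly attain \eqref{approx}. In the above coordinates, let the $j$th component of $\mathbf r_0$ be the projection of $\sqrt{\mu_j}\,x_j$ onto $\mathbb C^s$. In this way the $\cN$-Gram matrix of $\mathbf r_0,\TW\mathbf r_0,\dots,\TW^k\mathbf r_0$ can be made, for all large $s$, arbitrarily close to that of $1,\lambda,\dots,\lambda^k$ in $L^2(\mu)$. The latter is positive definite, so the minimal residual is a continuous function of the Gram matrix near it. This proves (ii). A real $\mathbf r_0$ is obtained by placing real and imaginary parts in two copies of each mode.
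\end{proof}

\begin{remark}
On each spatial mode, the Rayleigh quotient bounded in \cite[Theorem 3.3]{Smears} equals $\|(I+zA)x\|^2/\|(I+z|A|)x\|^2$. Here $A$ is the Radau IIA matrix weighted by $W_b$, and $x$ represents the time derivative of the reconstructed solution. By \eqref{ineq}, the interval $[1/2,2]$ obtained there can be replaced by $[1/2,\gamma]$, and the condition number bound $4$ by $2\gamma\approx2.687$. The proof of Theorem \ref{thm:sharp}(i), with $J$ and $J^*$ exchanged by the reflection $t\mapsto1-t$, shows that this is best possible.
\end{remark}

\section{Conclusions}\label{sec:end}
For algebraically stable methods with invertible coefficient matrix and symmetric diffusion problems, scaling by the quadrature weights makes the SVD-based preconditioner robust in the number of stages. We determined its optimal eigenvalue region, condition number bound, and GMRES factor. Without the scaling, a uniform spectral gap exists for Radau IIA methods and fails for Gauss methods.

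We have not decided whether the unweighted preconditioner has a uniform gap for Lobatto IIIC methods, or a uniform GMRES rate for Radau IIA methods. Inexact block solves and numerical tests within an all-at-once solver are also left for future work.

\begin{thebibliography}{99}
\bibitem{BBC} C. Badea, B. Beckermann, and M. Crouzeix, \emph{Intersections of several disks of the Riemann sphere as $K$-spectral sets}, Commun. Pure Appl. Anal., 8 (2009), pp. 37--54.
\bibitem{DSN} I. Dravins, S. Serra-Capizzano, and M. Neytcheva, \emph{Spectral analysis of preconditioned matrices arising from stage-parallel implicit Runge--Kutta methods of arbitrarily high order}, SIAM J. Matrix Anal. Appl., 45 (2024), pp. 1007--1034.
\bibitem{DM} F. Durastante and M. Mazza, \emph{Stage-parallel implicit Runge--Kutta methods via low-rank matrix equation corrections}, arXiv:2505.17719, 2025.
\bibitem{Ellacott} S. W. Ellacott, \emph{Computation of Faber series with application to numerical polynomial approximation in the complex plane}, Math. Comp., 40 (1983), pp. 575--587.
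\bibitem{GO} M. J. Gander and M. Outrata, \emph{Spectral analysis of implicit $s$-stage block Runge--Kutta preconditioners}, SIAM J. Sci. Comput., 46 (2024), pp. A2047--A2072.
\bibitem{HW} E. Hairer and G. Wanner, \emph{Solving Ordinary Differential Equations II}, 2nd ed., Springer, 1996.
\bibitem{HN} V. P. Havin and A. H. Nersessian, \emph{Bounded separation of singularities of analytic functions}, Israel Math. Conf. Proc., 15 (2001), pp. 149--171.
\bibitem{HLR} E. Henr\'iquez, J. J. Lee, and S. Rhebergen, \emph{Preconditioning for the time-dependent Stokes equations: stage-weighted Radau IIA and weighted discontinuous Galerkin time-stepping}, arXiv:2611.08429, 2026.
\bibitem{LBMP} S. Leveque, L. Bergamaschi, \'A. Mart\'inez, and J. W. Pearson, \emph{Parallel-in-time solver for the all-at-once Runge--Kutta discretization}, SIAM J. Matrix Anal. Appl., 45 (2024), pp. 1902--1928. Theorem numbering follows arXiv:2303.02090.
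\bibitem{Magnus} W. Magnus, \emph{On the spectrum of Hilbert's matrix}, Amer. J. Math., 72 (1950), pp. 699--704.
\bibitem{MNS} K.-A. Mardal, T. K. Nilssen, and G. A. Staff, \emph{Order-optimal preconditioners for implicit Runge--Kutta schemes applied to parabolic PDEs}, SIAM J. Sci. Comput., 29 (2007), pp. 361--375.
\bibitem{Nevai} P. Nevai, \emph{Orthogonal Polynomials}, Mem. Amer. Math. Soc., no. 213, 1979.
\bibitem{OR} M. Outrata and A. Rani, \emph{Spectral analysis of a class of IRK stage preconditioners for linear wave equations}, arXiv:2609.34620, 2026.
\bibitem{PW} J. W. Pearson and A. J. Wathen, \emph{A new approximation of the Schur complement in preconditioners for PDE-constrained optimization}, Numer. Linear Algebra Appl., 19 (2012), pp. 816--829.
\bibitem{RS} M. Reed and B. Simon, \emph{Methods of Modern Mathematical Physics I: Functional Analysis}, revised ed., Academic Press, 1980.
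\bibitem{Smears} I. Smears, \emph{Robust and efficient preconditioners for the discontinuous Galerkin time-stepping method}, IMA J. Numer. Anal., 37 (2017), pp. 1961--1985. Theorem numbering follows arXiv:1608.08184.
\bibitem{SKPD} B. S. Southworth, O. Krzysik, W. Pazner, and H. De Sterck, \emph{Fast solution of fully implicit Runge--Kutta and discontinuous Galerkin in time for numerical PDEs, Part I: the linear setting}, SIAM J. Sci. Comput., 44 (2022), pp. A416--A443.
\bibitem{Szego} G. Szeg\H{o}, \emph{Orthogonal Polynomials}, 4th ed., American Mathematical Society, 1975.
\bibitem{NF} B. Sz.-Nagy and C. Foia\c{s}, \emph{Harmonic Analysis of Operators on Hilbert Space}, North-Holland, 1970.
\end{thebibliography}
\end{document}
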